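\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\title{Budget-Constrained Multi-Battle Contests:\\ A Short Proof by Pascal's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players with limited budgets make real-valued bids in a sequence of auctions.
Each object is worth $0$ or $1$, as decided by an adversary, and the player who collects more value wins.
All ties favour the first player, and unspent money is worthless.
Cheng, Chen and Hon found the least budget ratio that guarantees a win for the first player.
As the contest gets longer, this ratio tends to $3$ for first-price auctions and to $4$ for all-pay auctions.
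Their proof derives a nonlinear recurrence and checks a closed form against it.

We prove the same closed forms, for every position they cover, with one potential function.
The potential is linear in the two budgets, and its coefficients are ballot numbers.
By Pascal's rule, it is the sum of the potentials after winning and after losing an auction at any given price.
Both players' strategies follow from this identity.
We also recover the closed forms for objects of fixed value.
\end{abstract}

\section{Introduction}

Patent races, election campaigns and sports series are decided by a sequence of battles, and such contests have long been studied in economics \cite{harris:vickers,konrad:kovenock}.
When resources are limited, whatever a player spends on one battle is missing in the later ones.
It is then natural to ask how much richer than her opponent she must be to be certain of the final victory.

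Cheng, Chen and Hon \cite{cch} answered this question for two players $P_1$ and $P_2$ who meet in $T$ successive auctions.
In their principal setting, $P_2$ decides whether each object is worth $0$ or $1$, and she sees the bid of $P_1$ before making her own.
The least ratio of budgets with which $P_1$ can force a win is called the \emph{optimal budget ratio} (OBR).
Their main theorem gives it for first-price auctions.
If $P_1$ and $P_2$ need $i$ and $j$ more points to reach half of the attainable total, where $1\le i\le j$, then the OBR is
\begin{equation}\label{eq:main}
  m_{i,j}\ =\ \frac{i\,(j-i+3)}{(j-i+1)(j+2)}.
\end{equation}
Their proof goes through seven lemmas, which treat separately the first row of the matrix $[m_{i,j}]$, its diagonal, its monotonicity along diagonals, and a nonlinear recurrence for the other entries.
Formula~\eqref{eq:main} is then verified by a double induction and a computation with rational functions.
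In this paper we observe that \eqref{eq:main} is a quotient of two ballot numbers, and we turn this into a direct proof.

Section~2 fixes the model.
Section~3 contains the proof of \eqref{eq:main} and of its all-pay counterpart, Section~4 treats objects of fixed value, and Section~5 concludes.

\subsubsection*{Our Results.}

We give each position a potential, in which the two budgets are weighted by ballot numbers.
For any price $r$, the potential of a position equals the potential after $P_1$ buys the next point at price $r$, plus the potential after $P_2$ does.
The price cancels, and what remains is Pascal's rule.
If the potential is non-negative, $P_1$ names a price at which both summands are non-negative.
If it is negative, $P_2$ selects a negative summand.
This proves \eqref{eq:main}, including that $P_1$ wins with exactly this ratio (Theorem~\ref{thm:first}).
The argument uses no recurrence for the OBR, and it needs no separate analysis of the first row or the diagonal.

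A change of variables in the same identity gives the closed form for standard all-pay auctions, in which the loser pays her whole bid (Theorem~\ref{thm:allpay}).
For completeness we also prove the two closed forms for fixed values (Theorem~\ref{thm:fixed}).
All four formulas appear in \cite{cch}, as Theorems 8, 10, 14 and 18.
Our contribution is the potential and the resulting proofs, which rely on no outside result.

\subsubsection*{Related Work.}

The closest work is \cite{cch}, from which we take the model and the countdown values $i$ and $j$.
We know of no other earlier proof of \eqref{eq:main}.
First-price contests of this kind belong to the \emph{poorman games} of Lazarus, Loeb, Propp, Stromquist and Ullman \cite{llpsu}.
Choosing a bid that balances the two outcomes of an auction is standard there, and it leads to the same nonlinear recurrence for the threshold as in \cite{cch}.
Avni, Ibsen-Jensen and Tkadlec \cite{ait} give the corresponding recurrence for all-pay games on graphs.
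For fixed values, the argument by constant bids is known; see Huang, Devanur and Malec \cite[Proposition~3.1]{hdm}.
Avni et al.\ \cite[Theorem~13]{amstz} solve the fixed-value first-price race with integer bids.

The idea of a weight that splits between the two replies of an adversary comes from other games.
Berlekamp's conservation of volume for searching with lies \cite{berlekamp}, which also rests on Pascal's rule, is the nearest analogue of our identity.
Related weight arguments are due to Erd\H{o}s and Selfridge \cite{erdos:selfridge} and to Spencer \cite{spencer}, who derives the strategies of both players from a single weight.
The ballot numbers are classical \cite[Chapter~III]{feller}.

\section{Preliminaries}

\subsection{The Game Model}

The game lasts $T$ turns, and one object is sold in each.
Its value is announced first.
Then each player bids a non-negative real number not exceeding her remaining budget.
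The higher bidder adds the value to her score, and equal bids are resolved in favour of $P_1$.
In a \emph{first-price} auction only the winner pays her bid; in an \emph{all-pay} auction both players do.
Payments leave the game, and the remaining budgets are known to both players.
At the end, $P_1$ wins if her score is at least that of $P_2$, and otherwise $P_2$ wins.
Unspent money does not count.

In the \emph{value set} model, $P_2$ chooses the value of each object from $\{0,1\}$.
In the \emph{fixed value} model, every object has value $1$.
As in \cite{cch}, we seek a worst-case guarantee for $P_1$, so $P_2$ bids after seeing the bid of $P_1$.

\subsection{Problem Definition}

We write $x$ and $y$ for the current budgets of $P_1$ and $P_2$.
The OBR of a position is the least $x$ with which $P_1$ can force a win when $y=1$.

Consider a position of the value set model with scores $s_1,s_2$ and with $t$ turns left.
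The combined score can reach at most $T'=s_1+s_2+t$.
Put $h=\ceil{T'/2}$.
The \emph{countdown values} of the two players are
\[
  i=h-s_1, \qquad j=h-s_2 .
\]
Thus $j-i$ is the lead of $P_1$, and a new game has $i=j=\ceil{T/2}$.
If $i>j$, then $P_2$ wins by choosing value $0$ from now on.
If $i\le 0$, then $P_1$ has at least half of $T'$ and cannot lose.
The problem is therefore to find the OBR for $1\le i\le j$.

When we analyse play from such a position, \emph{we keep $h$ at its starting value}.
An object of value $1$ then lowers the countdown value of its winner by one, and an object of value $0$ changes neither.
Our strategies win in the following two ways.
\begin{itemize}
\item[(W1)] $P_1$ wins if she keeps $i\le j$ until $i=0$ or the turns run out.
\item[(W2)] $P_2$ wins if she chooses value $1$ as long as $i\le j$, chooses value $0$ afterwards, and prevents $i$ from reaching $0$.
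Indeed, if she never took the lead, all $t$ objects would have value $1$, and $P_1$ would finish with at least $T'/2$ points, hence with at least $h$.
\end{itemize}

\section{Finding the Optimal Budget Ratio: Value Set}

\subsection{Analysis for First-Price Auctions}

\subsubsection*{The Potential.}

We use the convention that $\binom nk=0$ unless $0\le k\le n$.
For integers $i,j$ with $i+j\ge0$, define the ballot numbers
\[
  f(i,j)=\binom{i+j}{i}-\binom{i+j}{i-1}.
\]
They inherit Pascal's rule: $f(i,j)=f(i-1,j)+f(i,j-1)$ when $i+j\ge1$.
They vanish for $i<0$, and
\begin{equation}\label{eq:ballot}
  f(i,j)=(j-i+1)\,\frac{(i+j)!}{i!\,(j+1)!} \qquad\text{for } i,j\ge0 .
\end{equation}
In particular, $f(i,j)>0$ for $0\le i\le j$, and $f(j+1,j)=0$.
The \emph{potential} of a position is
\[
  \Phi_{i,j}(x,y)\ =\ f(i,j)\,x-f(i-1,j+1)\,y .
\]
For $0\le i\le j$, let $F(i,j)=\frac{i}{j+2}\bigl(1+\frac{2}{j-i+1}\bigr)$.
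This is the right-hand side of \eqref{eq:main}; note that it increases with $i$.

\begin{lemma}\label{lem:potential}
Let $x,y,r$ be real numbers.
\begin{itemize}
\item[(a)] For $0\le i\le j$, we have $\Phi_{i,j}(x,y)=f(i,j)\,\bigl(x-F(i,j)\,y\bigr)$. In particular, $\Phi_{0,j}(x,y)=x$.
\item[(b)] For $j\ge0$ and $y\ge0$, we have $\Phi_{j+1,j}(x,y)\le0$.
\item[(c)] For $1\le i\le j$, we have $\Phi_{i,j}(x,y)=\Phi_{i-1,j}(x-r,y)+\Phi_{i,j-1}(x,y-r)$.
\end{itemize}
\end{lemma}
\begin{proof}
Cancelling factorials in \eqref{eq:ballot} gives $f(i-1,j+1)/f(i,j)=F(i,j)$, both sides being $0$ if $i=0$.
This is (a).
Part (b) holds because $f(j+1,j)=0$.
The two terms on the right of (c) are
\begin{align*}
  W&=f(i-1,j)\,(x-r)-f(i-2,j+1)\,y,\\
  L&=f(i,j-1)\,x-f(i-1,j)\,(y-r).
\end{align*}
In their sum $r$ cancels, and Pascal's rule gives $\Phi_{i,j}(x,y)$.
\end{proof}

\subsubsection*{Getting OBR from the Potential.}

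\begin{theorem}\label{thm:first}
Consider first-price auctions with value set $\{0,1\}$, and a position with countdown values $1\le i\le j$.
Then $P_1$ can force a win if and only if $x\ge F(i,j)\,y$.
That is, the OBR is
\[
  m_{i,j}\ =\ \frac{i\,(j-i+3)}{(j-i+1)(j+2)} .
\]
\end{theorem}
\begin{proof}
By (a), the condition says that the potential is non-negative.
When $P_1$ bids $r$ for an object of value $1$, we split the current potential as $W+L$, as in (c).
\begin{itemize}
\item
\emph{Suppose that the potential is non-negative.}
We show that $P_1$ can keep it so while keeping $i\le j$; she then wins by (W1).
For an object of value $0$ she bids $0$, and the potential does not decrease.
For an object of value $1$ she bids
\[
  r=x-F(i-1,j)\,y,
\]
which lies in $[0,x]$ because $0\le F(i-1,j)\le F(i,j)$.
Then $W=0$ by (a), and so $L\ge0$.
If she gets the object, the new potential is $W$.
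If she does not, $P_2$ pays more than $r$, so the new potential exceeds $L$.
It is therefore positive, and by (b) $P_1$ has not fallen behind.

\item
\emph{Suppose that the potential is negative.}
We show that $P_2$ can keep it so while choosing value $1$ as long as $i\le j$.
Since $\Phi_{0,j}(x,y)=x\ge0$, she then wins by (W2).
Whatever $P_1$ bids, $W$ or $L$ is negative.
If $W<0$, then $P_2$ bids $0$, and the new potential is $W$.
Otherwise $L<0$, that is, $f(i-1,j)(y-r)>f(i,j-1)\,x\ge0$.
Hence $y>r$, and $P_2$ can outbid $P_1$ by so little that the new potential is still negative. \qedhere
\end{itemize}
\end{proof}

\noindent
Taking $i=j=\ceil{T/2}$ gives the ratio for a whole game.

\begin{corollary}
The OBR of the $T$-turn first-price game with value set $\{0,1\}$ is $3\ceil{T/2}/(\ceil{T/2}+2)$.
It is non-decreasing in $T$ and tends to $3$.
\end{corollary}

\subsection{Analysis for All-Pay Auctions}

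When $P_1$ is narrowly outbid in an all-pay auction, both budgets drop by about $r$, so her surplus $x-y$ barely moves.
When she wins against a bid of $0$, her surplus drops by $r$.
The surplus thus behaves like a first-price budget, and her last point can be bought with the remaining amount $y$.
This suggests the potential
\[
  \Psi_{i,j}(x,y)\ =\ \Phi_{i-1,j-1}(x-y,\,y)\ =\ f(i-1,j-1)\,x-f(i-1,j)\,y \qquad (i,j\ge1).
\]
We have $\Psi_{1,j}(x,y)=x-y$.
For $2\le i\le j$, Lemma~\ref{lem:potential}(c) becomes
\begin{equation}\label{eq:split}
  \Psi_{i,j}(x,y)\ =\ \Psi_{i-1,j}(x-r,\,y)+\Psi_{i,j-1}(x-r,\,y-r).
\end{equation}

\begin{theorem}\label{thm:allpay}
Consider all-pay auctions with value set $\{0,1\}$, and a position with countdown values $1\le i\le j$.
Then $P_1$ can force a win if and only if $x\ge n_{i,j}\,y$, where
\[
  n_{i,j}\ =\ 1+F(i-1,j-1)\ =\ 1+\frac{(i-1)(j-i+3)}{(j-i+1)(j+1)} .
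\]
Hence the OBR of the $T$-turn game is $4-6/(\ceil{T/2}+1)$, which is non-decreasing and tends to $4$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:potential}(a), the condition says that $\Psi_{i,j}(x,y)\ge0$.
Let $W$ and $L$ now denote the two terms on the right of \eqref{eq:split}.
\begin{itemize}
\item
\emph{Suppose that the potential is non-negative.}
For an object of value $0$, $P_1$ bids $0$, and the potential does not decrease.
Consider an object of value $1$.
If $i=1$, then $x\ge y$, and she wins the game by bidding $y$.
If $i\ge2$, she bids $r=x-y-F(i-2,j-1)\,y$, which lies in $[0,x]$ by the monotonicity of $F$.
Then $W=0$ and $L\ge0$.
If she gets the object, the new potential is at least $W$.
Otherwise it exceeds $L$, so by Lemma~\ref{lem:potential}(b) she has not fallen behind.
She wins by (W1).

\item
\emph{Suppose that the potential is negative.}
Let $P_2$ choose the values as in (W2), and let $P_1$ bid $r$.
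If $i=1$, then $r\le x<y$, so $P_2$ can bid $r+(y-x)/2$, take the object, and remain the richer player.
If $i\ge2$ and $W<0$, she bids $0$.
In the remaining case $L<0$; since $x-r\ge0$, this forces $y>r$, and she outbids $P_1$ by a sufficiently small amount.
The potential stays negative and $i$ never reaches $0$, so she wins by (W2). \qedhere
\end{itemize}
\end{proof}

\subsection{Further Discussion}

The weights can be found without knowing \eqref{eq:main}.
Suppose that we look for a potential $A(i,j)\,x-B(i,j)\,y$ that splits as in Lemma~\ref{lem:potential}(c).
The coefficients of $x$ and $y$ force $A$ and $B$ to obey Pascal's rule, and the coefficient of $r$ forces $B(i,j-1)=A(i-1,j)$.
Once $P_1$ is behind, her money is useless, so we ask that $A(j+1,j)=0$.
Once she has reached her target, the money of $P_2$ is useless, so we ask that $B(0,j)=0$.
Up to a common factor, these conditions define the ballot numbers.

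\subsubsection*{Bounded Falling Behind.}

Suppose that $P_1$ only wants to finish at most $k$ points behind, for an integer $0\le k<T$.
This is the game started from the scores $s_1=k$ and $s_2=0$.
For first-price auctions, Theorem~\ref{thm:first} gives the ratio $m_{\ceil{(T-k)/2},\ceil{(T+k)/2}}$, in agreement with \cite{cch}.

\section{Finding the Optimal Budget Ratio: Fixed Value}

When every object has value $1$, the game is a race: $P_1$ wins if she gets $i$ more objects before $P_2$ gets $j$ more.
Three of the four bounds below follow from the known argument by constant bids \cite{hdm}.
The fourth uses our potential, with binomial coefficients in place of ballot numbers.

\begin{theorem}\label{thm:fixed}
For all $i,j\ge1$, the OBR of this race is $i/j$ for first-price auctions and $(i+j-1)/j$ for all-pay auctions.
\end{theorem}
\begin{proof}
Let $P_2$ start with budget $1$, and put $p=1/j$.
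If $P_1$ bids $p$ in every turn of the race, then $j$ objects would cost $P_2$ more than $1$, so $P_1$ wins.
A budget of $ip$ pays for this strategy in first-price auctions.
A budget of $(i+j-1)p$ pays for it in all-pay auctions, since the race takes at most $i+j-1$ turns.

Conversely, in first-price auctions $P_2$ can afford to bid $p$ in every turn of the race, and then $i$ objects cost $P_1$ at least $ip$.
For all-pay auctions, let
\[
  \Theta_{i,j}(x,y)=\binom{i+j-2}{i-1}\,x-\binom{i+j-1}{i-1}\,y \qquad (i\ge1,\ j\ge0,\ i+j\ge2).
\]
For $j\ge1$, this is negative exactly when $x<(i+j-1)\,y/j$.
The weight of $x$ is non-negative, the weight of $-y$ is positive, and $\Theta_{1,j}(x,y)=x-y$.
By Pascal's rule, $\Theta$ satisfies \eqref{eq:split} for all $i\ge2$ and $j\ge1$.
These are the only properties of the potential used to choose the bids of $P_2$ in Theorem~\ref{thm:allpay}.
So if $\Theta$ is negative at the start, the same rule prevents $i$ from reaching $0$ before $j$ does, and $P_2$ wins.
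\end{proof}

\begin{remark}
For $i=j=\ceil{T/2}$, as in \cite{cch}, the two ratios are $1$ and $2-1/\ceil{T/2}$.
This race is the $T$-turn game when $T$ is odd.
When $T$ is even and a tied score counts for $P_1$, the $T$-turn game is the race with $i=T/2$ and $j=T/2+1$.
The limits are $1$ and $2$ in either case.
\end{remark}

\section{Conclusions and Future Work}

The optimal budget ratios of Cheng, Chen and Hon are quotients of ballot numbers for the value set $\{0,1\}$, and quotients of binomial coefficients for a fixed value.
Weighting the two budgets by the denominator and the numerator of the quotient reduces the analysis of a turn to Pascal's rule.

We have not treated auctions in which the loser pays a proper fraction of her bid, for which \cite{cch} gives a recurrence.
It would also be interesting to know whether larger value sets, or poorman games on other graphs, admit linear potentials with equally simple weights.

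\end{document}
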